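# Memory-Sample Tradeoffs for Linear Regression with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression over a stream of $d$-dimensional Gaussian examples when the learner's memory consists of qubits. The value of such memory depends on the form of the output. To write down the unknown unit vector to error $\epsilon$, a learner with $d^2$ qubits needs $\Omega(d\log\frac1\epsilon)$ examples, even if the labels are noiseless. This matches the randomized Kaczmarz method, and was previously known for classical memory.

If the solution is requested as a quantum state, the tradeoff breaks down. With $d+1$ qubits and $O(d\log d)$ examples, the state can be prepared exactly, except for a flagged failure of small probability. With $d^2/4$ qubits, $O(d)$ examples give infidelity $2^{-\Omega(d)}$, for which a learner with $d^2$ classical bits needs $\Omega(d^2)$ examples. The lower bound rests on a concentration theorem for random projections of operator-valued measures.

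## 1 Introduction

Can a learner that is unable to store its data converge as quickly as one that can? Suppose it sees examples $(a_i,b_i)$ one at a time, where $a_i\sim N(0,I_d)$ and $b_i=\langle a_i,x\rangle$ for an unknown unit vector $x$. The first $d$ examples determine $x$, but they occupy quadratic space. The randomized Kaczmarz method [SV09] keeps a single vector and uses $\Theta(d\log\frac1\epsilon)$ examples to reach error $\epsilon$.

Sharan, Sidford and Valiant [SSV19] proved that some dependence on $\epsilon$ is unavoidable. For sufficiently small $\epsilon$, and with label noise of magnitude $2^{-d/5}$, a learner with $d^2/4$ bits needs $\Omega(d\log\log\frac1\epsilon)$ examples. The optimal bound $\Omega(d\log\frac1\epsilon)$ was obtained recently [Ope26a, Ope26b].

These results concern bits, and there is a concrete reason to doubt that they extend to qubits. What a fast learner would like to remember is the subspace spanned by its equations. Classically this takes about $d^2$ numbers, each to high precision. A subspace of $\mathbb R^d$ can, however, be encoded exactly in $d$ qubits, as the wedge product of an orthonormal basis.

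Our first theorem shows that no such encoding improves the convergence rate of a classical estimate by more than a constant factor.

**Theorem 1.** *Let $d\ge32$, let $x$ be uniform on the unit sphere, and let $b_i=\langle a_i,x\rangle$ with $a_i\sim N(0,I_d)$ independent. A one-pass learner with $S$ qubits of memory and $m$ examples outputs a vector within distance $\epsilon$ of $x$ with probability at most*
$$\epsilon^{d/2-1}\exp\Big[\Big(1+\frac{24m}{d}\Big)\Big(d+\frac{17S}{d}\Big)\Big].$$
*In particular, if $S\le d^2$ and $\epsilon$ is below an absolute constant, then even success probability $2^{-d}$ requires $m=\Omega(d\log\frac1\epsilon)$.*

The $\Omega(d\log\frac1\epsilon)$ bound also holds for many non-Gaussian designs, and for learners that choose each example from $2^d$ unlabeled candidates (Theorem 4).

Quantum linear system solvers usually return the solution as a state [HHL09]. Define the *solution state* to be the unit vector
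$$\bar x=(x,1)/\sqrt2\in\mathbb C^{d+1}.$$
The last coordinate records the sign of $x$. Projecting it away leaves the state $x$ with probability $1/2$. Our second theorem shows that quantum memory does help with this form of output.

**Theorem 2.** *Let $d\ge3$ and $1\le k\le d$. There is a one-pass learner with $k(d+1)$ qubits which, for every unit vector $x$, either outputs exactly the state $\bar x$ or reports failure. After $m$ examples, it reports failure with probability at most*
$$\Big(\frac{2ed}{k}\,e^{-m/(8d)}\Big)^{k}.$$

With $k=1$, the learner has linear memory and terminates with the exact solution after $O(d\log d)$ examples, with high probability. For larger $k$, the error is small even if failures are counted as errors. The *infidelity* of an output $\tau$ is $1-\langle\bar x,\tau\bar x\rangle$, averaged over $x$ and the examples.

**Corollary 3.** *There is an absolute constant $L_0$ such that the following holds for all integers $L_0\le L\le d$. Infidelity $2^{-L}$ is achievable with $L(d+1)$ qubits and $O(d\log\frac{2d}{L})$ examples. A learner whose memory consists of $d^2$ classical bits needs $\Omega(dL)$ examples.*

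*In the noisy model of [SSV19], for large $d$, infidelity $2^{-d/6}$ is achievable with $d^2/4$ qubits and $O(d)$ examples. With $d^2$ classical bits it requires $\Omega(d^2)$ examples.*

For comparison, $\Omega(d)$ examples are necessary with unlimited memory. Thus, within the memory budget of [SSV19], a quantum learner can match the sample complexity of a direct solver up to a constant. This is consistent with Theorem 1 because one copy of $\bar x$ cannot be read out to high precision.

### 1.1 Further Directions

Sharan, Sidford and Valiant also conjectured that subquadratic memory forces a polynomial dependence on the condition number, and they asked about learners that can reread stored examples. This paper does not settle either question, and both can be asked for quantum memory.

We have not optimized the constants in Theorem 1, so a constant-factor quantum speedup over the Kaczmarz method is not excluded. Nor do we prove a lower bound matching Theorem 2 for small $k$. In particular, we do not know whether exact preparation is possible with $o(d)$ qubits.

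### 1.2 Related Work

Quadratic memory lower bounds for learning began with Raz's theorem on parity [Raz16] and its extensions [Raz17, GRT18]. For real-valued problems and classical memory, see [SSV19, DKS19, PGVSV27]. The closest classical result is [Ope26a], which proves an $\Omega_C(d\log\frac1\epsilon)$ bound for noiseless Gaussian regression with $Cd^2$ bits.

Liu, Raz and Zhan [LRZ23] proved memory-sample lower bounds for discrete problems against a quadratic number of bits together with a small linear number of qubits. A recent preprint [QM27] handles a quadratic number of qubits for parity, by comparing the learner with a process that keeps a hidden system of equations. Our argument is different. We are not aware of an earlier quadratic lower bound on quantum memory for real-valued regression.

The division into stages, and the use of a high moment of a projected density, follow [SSV19]. The sharp classical analysis belongs to [Ope26a, Ope26b], and we claim no novelty for the scalar version of our stage-by-stage scheme. Controlling projections of a measure through the masses of balls and Fourier decay is a classical method of Kaufman and Falconer; see [Mat15]. The new step is to carry this out for noncommuting operators, losing only a root of order $\Theta(d)$ of their dimension.

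Our algorithm also draws on known ideas. Wedge-product encodings of subspaces are used in [KP22], and the operations on them belong to fermionic linear optics [TD02]. State preparation by repeated resets appears in [VWC09], and purification by measuring an irreducible representation appears in [CEM99].

## 2 Setup and Proof Overview

### Quantum Branching Programs for Learning

A learner with $S$ qubits holds a density matrix on $\mathbb C^w$, where $w=2^S$ is its *width*. It starts in a fixed state $\rho_0$. On receiving its $i$th example $(a,b)$, it applies a quantum channel $\Phi_{i,a,b}$, which may depend on the example in any measurable way. Computation and temporary space within a step are free. At the end it applies a measurement $M$, that is, a positive operator-valued measure on $\mathbb R^d$ with $M(\mathbb R^d)=I$. Randomized classical branching programs of width $w$ are a special case.

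### Setup

For the lower bound, $x$ has the uniform distribution $\sigma$ on the unit sphere, and labels are exact. We take $a$ uniform on the sphere of radius $\sqrt d$. This loses nothing, since the learner can rescale $(a,b)$ by a random factor to obtain a Gaussian example. It can also add independent label noise itself.

We allow the learner some control over its examples. A program has *selection parameter* $D\ge0$ if the maps $\Phi_{i,a,b}$ are completely positive, the operator $Q_i(a)=\Phi_{i,a,b}^*(I)$ does not depend on $b$, and
$$\mathbb E_a\,Q_i(a)=I,\qquad Q_i(a)\preceq e^DI. \tag{1}$$
For a fixed $x$, step $i$ sends $\rho$ to $\mathbb E_a\Phi_{i,a,\langle a,x\rangle}(\rho)$. In state $\rho$, the next feature vector therefore has density $\operatorname{tr}(\rho Q_i(a))\le e^D$.

The model of Theorem 1 has $D=0$. Choosing which of $R$ fresh candidates to label gives $D=\ln R$. Any fixed design is covered if its direction has density at most $e^D$ with respect to the uniform distribution.

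### Proof Overview

The argument of [SSV19] conditions on the memory state and takes a union bound over the $w$ states. A quantum memory has a continuum of states, and observing it changes the computation. We therefore work backwards from the output.

Given $x$, the probability that the rest of the program succeeds from memory state $\rho$ is $\operatorname{tr}(\rho F(x))$ for some $0\preceq F(x)\preceq I$. We track the operator measure $\mu(dx)=F(x)\sigma(dx)$ through the potential
$$[\mu]=\sup_{z\in\mathbb R^d,\ r>0}\frac{\|\mu(B(z,r))\|}{r^{d/2}}.$$
At the end of the program this is about $\epsilon^{d/2}$. At the start it bounds the success probability. We show that moving back through $\ell=\lfloor d/16\rfloor$ examples multiplies it by at most $e^{d+D}w^{1/\ell}$.

The main task is to bound the density of a random projection of $\mu$. For $A\in\mathbb R^{\ell\times d}$, let $X_\mu(A)$ be the least $X\in[0,\infty]$ such that
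$$\mu(\{x:Ax\in J\})\preceq X\operatorname{vol}(J)\,I\quad\text{for all open }J\subseteq\mathbb R^\ell.$$
When it is finite, the image of $\mu$ under $A$ has a matrix-valued density bounded by $X_\mu(A)I$.

**Lemma 1.** *Let $d\ge32$ and $\ell=\lfloor d/16\rfloor$. Let $\mu$ be an operator measure on $\mathbb R^d$, acting on $\mathbb C^w$ and supported in a ball of radius $r$. If the $\ell$ rows of $A$ are independent and uniform on the sphere of radius $\sqrt d$, then*
$$\big(\mathbb E_A\,X_\mu(A)^\ell\big)^{1/\ell}\le e^{3d/4}\,w^{1/\ell}\,[\mu]\,r^{d/2-\ell}.$$

In place of the union bound we use $\|G\|^\ell\le\operatorname{tr}G^\ell$ for $G\succeq0$. Expanding this trace produces products of noncommuting matrices. Their traces need not be positive, so the pointwise estimates of the scalar argument do not apply.

We instead pass to Fourier transforms and remove the factors of each product one at a time. Adding independent Gaussian noise to the frequencies turns the resulting bound into an integrable determinant, which does not depend on the order of the factors.

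The algorithm of Theorem 2 starts with $d+1$ fermionic modes, all occupied. Each example supplies a direction orthogonal to $\bar x$, and the learner empties the mode in that direction. The mode $\bar x$ is never disturbed. Once a single particle remains, it must be in the state $\bar x$.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\preceq$ for the positive semidefinite order, and $*$ for the adjoint. The closed ball with center $z$ and radius $r$ is $B(z,r)$. The unit ball of $\mathbb R^j$ has volume $\beta_j\le(2\pi e/j)^{j/2}$, with $\beta_0=1$.

An *operator measure* has the form $\mu(dx)=F(x)\pi(dx)$, where $\pi$ is a finite measure and $F$ is bounded, measurable and positive semidefinite. Its Fourier transform is $\hat\mu(\omega)=\int e^{i\langle\omega,x\rangle}\mu(dx)$.

In Sections 4–6, $d\ge32$ and $\ell=\lfloor d/16\rfloor$. Thus $\ell\ge2$ and $16\ell\le d\le24\ell$.

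## 4 Proof of Theorem 1

We prove the following more general statement.

**Theorem 4.** *A program with $S$ qubits, $m$ examples and selection parameter $D$ estimates $x$ to error $\epsilon$ with probability at most*
$$\epsilon^{d/2-1}\exp\Big[\Big(1+\frac{24m}{d}\Big)\Big(d+D+\frac{17S}{d}\Big)\Big].$$

#### Stages of the Program

Pad the program with idle steps and divide it into $T=\lceil m/\ell\rceil$ stages of $\ell$ steps. Let $\Psi_{t,A,y}$ be the composition of the maps in stage $t$, when the feature vectors are the rows of $A$ and the labels form $y\in\mathbb R^\ell$.

#### Success Operators

Define
$$F_T(x)=M(B(x,\epsilon)),\qquad F_{t-1}(x)=\mathbb E_A\,\Psi_{t,A,Ax}^*(F_t(x)),\qquad \mu_t(dx)=F_t(x)\sigma(dx).$$
Then $\operatorname{tr}(\rho F_t(x))$ is the probability of success, given $x$, when the memory after stage $t$ is $\rho$. The next lemma is proved in Section 5.

**Lemma 2.** *For $1\le t\le T$, we have $[\mu_{t-1}]\le e^{d+D}w^{1/\ell}[\mu_t]$.*

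*Proof of Theorem 4.* The part of the unit sphere inside $B(z,s)$ lies on the boundary of the convex set $B(0,1)\cap B(z,s)$. Surface area is monotone under inclusion of convex bodies, so $\sigma(B(z,s))\le s^{d-1}$. Hence
$$\mu_T(B(z,r))=\int\sigma\big(B(z,r)\cap B(\tilde x,\epsilon)\big)\,M(d\tilde x)\preceq\min(r,\epsilon)^{d-1}I,$$
and $[\mu_T]\le\epsilon^{d/2-1}$.

By Lemma 2, the success probability is
$$\operatorname{tr}\big(\rho_0\,\mu_0(B(0,1))\big)\le[\mu_0]\le\big(e^{d+D}w^{1/\ell}\big)^T\epsilon^{d/2-1}.$$
Finally, $T\le1+24m/d$ and $w^{1/\ell}\le2^{24S/d}\le e^{17S/d}$. ∎

Theorem 1 is the case $D=0$. If $S\le d^2$ and the success probability is at least $2^{-d}$, the bound gives
$$(d/2-1)\ln\tfrac1\epsilon\le19d+432m,$$
which proves its last sentence.

## 5 Bounding the Progress in One Stage

We first bound the volume of the label sequences consistent with a ball, allowing the feature vectors to depend on earlier labels.

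**Lemma 3.** *Let $B$ be a ball of radius $r$ in an affine subspace of $\mathbb R^d$. For $i\le j$, let $P_i$ be a probability distribution on vectors of length $\sqrt d$, depending measurably on $a_1,y_1,\dots,a_{i-1},y_{i-1}$. Let $A$ have rows $a_1,\dots,a_j$. Then*
$$\int\mathbf 1[y\in AB]\;P_1(da_1)\,dy_1\cdots P_j(da_j)\,dy_j\le\beta_j(r\sqrt d)^j.$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Fix $a_1$, and let $\alpha\le\sqrt d$ be the length of its projection onto the direction space of $B$. If $\alpha=0$, only one value of $y_1$ is consistent with $B$, and the contribution is zero.

Otherwise the consistent values are $y_1=y_0+\alpha s$ with $|s|\le r$, where $y_0$ is the label of the center. Each cuts out a ball of radius $\sqrt{r^2-s^2}$ in a smaller affine subspace. By induction, the contribution is at most
$$\sqrt d\int_{-r}^r\beta_{j-1}\big(d(r^2-s^2)\big)^{(j-1)/2}ds=\beta_j(r\sqrt d)^j.$$
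Now average over $a_1$. ∎

*Proof of Lemma 2.* Fix a ball $B$ of radius $r$ and a density matrix $\rho$. Let $\mu$ be the restriction of $\mu_t$ to $B$, so that $[\mu]\le[\mu_t]$. Put $p(A,y)=\operatorname{tr}\Psi_{t,A,y}(\rho)$.

The image of $\mu$ under $A$ is supported on $AB$ and has density at most $X_\mu(A)I$. Since $\Psi_{t,A,y}(\rho)\succeq0$,
$$
\operatorname{tr}(\rho\,\mu_{t-1}(B))
=\mathbb E_A\int\operatorname{tr}\big(\Psi_{t,A,Ax}(\rho)\,\mu(dx)\big)
\le\mathbb E_A\int_{AB}X_\mu(A)\,p(A,y)\,dy. \tag{2}
$$

By (1), $p(A,y)$ is a product of $\ell$ factors. The $i$th is $\operatorname{tr}(\rho_{i-1}Q(a_i))$, where $Q$ belongs to the $i$th step of the stage and $\rho_{i-1}$ is the normalized state just before it. This factor is a probability density in $a_i$, is bounded by $e^D$, and otherwise depends only on earlier feature vectors and labels.

Let $V=\beta_\ell(r\sqrt d)^\ell$. Apply Lemma 3 once to these densities and once to a fixed $A$. Together with the bound on each factor, this gives
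$$\mathbb E_A\int_{AB}p(A,y)\,dy\le V,\qquad \operatorname{vol}(AB)\le V,\qquad p\le e^{D\ell}.$$
By Hölder's inequality, the right side of (2) is at most
$$V^{1-1/\ell}\Big(\mathbb E_A\int_{AB}X_\mu(A)^\ell\,p(A,y)\,dy\Big)^{1/\ell}\le Ve^D\big(\mathbb E_AX_\mu(A)^\ell\big)^{1/\ell}.$$
We have $V\le(48\pi e)^{\ell/2}r^\ell\le e^{d/4}r^\ell$. Lemma 1 therefore yields
$$\operatorname{tr}(\rho\,\mu_{t-1}(B))\le e^{d+D}w^{1/\ell}[\mu_t]\,r^{d/2}.$$
Take the supremum over $\rho$ and $B$. ∎

## 6 Concentration Theorem for Projections of Operator Measures

This section proves Lemma 1. We begin with an operator form of average Fourier decay. It is essential that the bound holds for every center $\omega_0$.

**Lemma 4.** *Let $\nu$ be an operator measure with $\nu(\mathbb R^d)\preceq I$ and $[\nu]\le1$. For every $\omega_0\in\mathbb R^d$ and $h>0$,*
$$\mathbb E_{\omega\sim N(\omega_0,h^2I_d)}\big[\hat\nu(\omega)^*\hat\nu(\omega)\big]\preceq(d/h^2)^{d/4}I.$$

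*Proof.* The left side equals
$$\iint e^{i\langle\omega_0,x'-x\rangle}e^{-h^2\|x-x'\|^2/2}\,\nu(dx)\nu(dx').$$
Completing the square gives
$$e^{-h^2\|x-x'\|^2/2}=(2h^2/\pi)^{d/2}\int e^{-h^2\|x-z\|^2}e^{-h^2\|x'-z\|^2}dz.$$
Define
$$H_z=\int e^{i\langle\omega_0,x\rangle}e^{-h^2\|x-z\|^2}\nu(dx),\qquad P_z=\int e^{-h^2\|x-z\|^2}\nu(dx).$$
The left side is then $(2h^2/\pi)^{d/2}\int H_z^*H_z\,dz$.

By positivity of $\nu$ and Cauchy–Schwarz, $|\langle u,H_zv\rangle|^2\le\langle u,P_zu\rangle\langle v,P_zv\rangle$ for all $u,v$. Taking the supremum over unit vectors $u$ shows that $H_z^*H_z\preceq\|P_z\|P_z$.

Since $[\nu]\le1$,
$$P_z=\int_0^\infty e^{-s}\,\nu\big(B(z,\sqrt s/h)\big)\,ds\preceq\Gamma(1+d/4)\,h^{-d/2}I\preceq(d/4)^{d/4}h^{-d/2}I.$$
Also $\int P_z\,dz=(\pi/h^2)^{d/2}\nu(\mathbb R^d)\preceq(\pi/h^2)^{d/2}I$. Combining these bounds gives the factor $2^{d/2}(d/4)^{d/4}h^{-d/2}=(d/h^2)^{d/4}$. ∎

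**Lemma 5.** *Let $\nu$ be as in Lemma 4, acting on $\mathbb C^w$. Let $\omega_1,\dots,\omega_\ell\in\mathbb R^d$ be centered and jointly Gaussian, with $\mathbb E\,\omega_i\omega_j^T=\Sigma_{ij}I_d$ and $\Sigma\succ0$. Then*
$$\mathbb E\,\big|\operatorname{tr}\big(\hat\nu(\omega_\ell)\cdots\hat\nu(\omega_1)\big)\big|\le w\det(\Sigma/d)^{-d/8}.$$

*Proof.* Given $\omega_1,\dots,\omega_{j-1}$, the vector $\omega_j$ is Gaussian with covariance $h_j^2I_d$. The numbers $h_j^2$ are the successive Schur complements of $\Sigma$, so $\prod_jh_j^2=\det\Sigma$.

Put $Y_0=I$ and $Y_j=\hat\nu(\omega_j)Y_{j-1}$. By Lemma 4,
$$\mathbb E\big[Y_j^*Y_j\mid\omega_1,\dots,\omega_{j-1}\big]\preceq(d/h_j^2)^{d/4}\,Y_{j-1}^*Y_{j-1}.$$
Hence $\mathbb E\operatorname{tr}Y_\ell^*Y_\ell\le w\det(\Sigma/d)^{-d/4}$. The claim follows from $|\operatorname{tr}Y_\ell|^2\le w\operatorname{tr}Y_\ell^*Y_\ell$ and Jensen's inequality. ∎

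**Lemma 6.** $\displaystyle\int_{\mathbb R^{\ell\times\ell}}\det(I+\Theta^T\Theta/d)^{-d/8}\,d\Theta\le(16\pi)^{\ell^2/2}.$

*Proof.* Rescale $\Theta$ by $\sqrt d$, which contributes a factor $d^{\ell^2/2}$. Let $\theta_j$ be the columns of the rescaled matrix, and put $C_j=I+\sum_{i\le j}\theta_i\theta_i^T$. The integrand is now $(\det C_\ell)^{-d/8}$.

We have $\det C_j=(1+\theta_j^TC_{j-1}^{-1}\theta_j)\det C_{j-1}$. For $s>\ell/2$, it follows that
$$\int(\det C_j)^{-s}d\theta_j=(\det C_{j-1})^{-(s-1/2)}\;\pi^{\ell/2}\,\frac{\Gamma(s-\ell/2)}{\Gamma(s)}.$$
Integrate the columns from last to first. Every exponent $s$ that occurs satisfies $s-\ell/2\ge d/8-\ell\ge d/16$.

Since $\ell/2\ge1$, Jensen's inequality for a gamma random variable gives $\Gamma(u+\ell/2)\ge u^{\ell/2}\Gamma(u)$. Each column therefore contributes at most $(16\pi/d)^{\ell/2}$. ∎

*Proof of Lemma 1.* By translating, dilating and multiplying $\mu$ by a scalar, we may assume that it is supported in $B(0,1)$ and that $[\mu]=1$. This accounts for the factor $[\mu]r^{d/2-\ell}$. In particular, $\mu(\mathbb R^d)\preceq I$.

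It suffices to treat a matrix $A$ with independent $N(0,1)$ entries. Indeed, such a matrix equals $\operatorname{diag}(s_1,\dots,s_\ell)A_0$, where $A_0$ is distributed as in the lemma, the $s_i$ are independent of each other and of $A_0$, and $\mathbb Es_i^2=1$. Then $X_\mu(A)=X_\mu(A_0)/\prod_is_i$. Since $\mathbb Es_i^{-\ell}\ge1$, we obtain $\mathbb EX_\mu(A_0)^\ell\le\mathbb EX_\mu(A)^\ell$.

Let $\varphi_\delta$ be the density of $N(0,\delta^2I_\ell)$, and set
$$G_\delta(y)=\int\varphi_\delta(y-Ax)\,\mu(dx)=(2\pi)^{-\ell}\int e^{-\delta^2\|\theta\|^2/2-i\langle\theta,y\rangle}\hat\mu(A^T\theta)\,d\theta.$$
This matrix is positive semidefinite, so
$$\|G_\delta(y)\|^\ell\le\operatorname{tr}G_\delta(y)^\ell\le(2\pi)^{-\ell^2}\int\big|\operatorname{tr}\big(\hat\mu(A^T\theta_\ell)\cdots\hat\mu(A^T\theta_1)\big)\big|\,d\Theta, \tag{3}$$
where $\Theta$ has columns $\theta_1,\dots,\theta_\ell$.

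The right side of (3) does not depend on $y$ or $\delta$. For open $J$ and any vector $v$, Fatou's lemma gives
$$\langle v,\mu(\{x:Ax\in J\})v\rangle\le\liminf_{\delta\to0}\int_J\langle v,G_\delta(y)v\rangle\,dy.$$
Thus the right side of (3) also bounds $X_\mu(A)^\ell$.

We now add noise to the frequencies. Define $\nu(dx)=e^{d(\|x\|^2-1)/2}\mu(dx)$. Since $\mu$ is supported in the unit ball, $\nu\preceq\mu$, so $\nu$ satisfies the hypotheses of Lemma 4. For $g\sim N(0,I_d)$,
$$\hat\mu(\omega)=e^{d/2}\,\mathbb E_g\,\hat\nu(\omega+\sqrt d\,g).$$
Substitute this into each factor of (3), with independent vectors $g_1,\dots,g_\ell$. For fixed $\Theta$, the vectors $\omega_j=A^T\theta_j+\sqrt d\,g_j$ satisfy the hypothesis of Lemma 5 with $\Sigma=dI+\Theta^T\Theta$. Lemmas 5 and 6 give
$$
\mathbb EX_\mu(A)^\ell\le(2\pi)^{-\ell^2}e^{d\ell/2}\,w\int\det(I+\Theta^T\Theta/d)^{-d/8}d\Theta
\le w\,e^{d\ell/2}(4/\pi)^{\ell^2/2}.
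$$
Take $\ell$th roots and use $(4/\pi)^{\ell/2}\le e^{d/4}$. ∎

## 7 Proof of Theorem 2 and Corollary 3

#### The Memory and the Update

Let $n=d+1$. A *register* is the exterior algebra $\mathcal F=\bigoplus_{j=0}^n\Lambda^j\mathbb C^n$, which has dimension $2^n$. For $v\in\mathbb C^n$, let $c(v)^*$ be the map $\psi\mapsto v\wedge\psi$, and put $N(v)=c(v)^*c(v)$. These operators satisfy
$$c(u)c(v)+c(v)c(u)=0,\qquad c(u)c(v)^*+c(v)^*c(u)=\langle u,v\rangle I.$$
It follows that $N(v)$ is a projection when $\|v\|=1$, and that $N(v)$ commutes with $c(u)$ and $c(u)^*$ when $u\perp v$. On $\Lambda^1\mathbb C^n=\mathbb C^n$, the operator $N(v)$ equals $vv^*$.

The learner keeps $k$ registers, each initialized to $e_1\wedge\dots\wedge e_n$. On example $(a,b)$, it forms the unit vector
$$u=(a,-b)/\|(a,-b)\|,$$
which is orthogonal to $\bar x$. It applies to every register the channel $\mathcal R_u$ with Kraus operators
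$$K_0=c(u)c(u)^*,\qquad K_1=c(u).$$
The relations above give $K_0^*K_0+K_1^*K_1=I$. In circuit terms, this channel rotates $u$ to $e_1$, resets the first qubit to $0$, and rotates back.

**Lemma 7.** *Let $u_1,\dots,u_m$ be the vectors formed from the examples, and let $P_i=I-u_iu_i^T$. Given the examples, the final memory is $\rho^{\otimes k}$, where*
$$\operatorname{tr}(\rho N(v))=\|P_1\cdots P_mv\|^2\quad\text{for all }v\in\mathbb C^n.$$

*Proof.* Fix $u$, and let $v'$ be the component of $v$ orthogonal to $u$. Since $c(u)^2=0$, we have $c(v)K_j=c(v')K_j$ for $j=0,1$. Since $N(v')$ commutes with both Kraus operators,
$$\mathcal R_u^*(N(v))=\sum_jK_j^*N(v')K_j=N(v').$$
Apply this identity $m$ times. In the initial state, $N(v)$ has expectation $\|v\|^2$. ∎

For a unit vector $v$, let $\Pi(v)=N(v)^{\otimes k}$. Lemma 7 with $v=\bar x$ shows that the memory is always supported on the range of $\Pi(\bar x)$.

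#### The Decoder

When $k=1$, the learner measures the degree and succeeds if it is one. For larger $k$, decoding the registers jointly saves a logarithmic factor in the number of examples.

We use three standard facts about the irreducible representations $V_\lambda$ of $U(n)$; see [GW09].

1. Under the diagonal action, $\mathcal F^{\otimes k}=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, where $k\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ and the group acts trivially on $W_\lambda$. If $\lambda'_j=|\{i:\lambda_i\ge j\}|$, there is an equivariant isometry
$$J_\lambda:V_\lambda\to\Lambda^{\lambda'_1}\mathbb C^n\otimes\dots\otimes\Lambda^{\lambda'_k}\mathbb C^n.$$

2. Under $U(1)\times U(n-1)$, the space $V_\lambda$ splits into one copy of $V_\alpha$ for each $\alpha$ with $\lambda_i\ge\alpha_i\ge\lambda_{i+1}$. On this copy, $U(1)$ acts with weight $\sum_i\lambda_i-\sum_i\alpha_i$. In particular, the subspace of weight $\lambda_1$ is $V_{(\lambda_2,\dots,\lambda_n)}$.

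3. The dimension of $V_\lambda$ is $\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}$.

The decoder measures $\lambda$ and reports failure unless $\lambda'_k=1$. If $\lambda'_k=1$, it discards $W_\lambda$, applies $J_\lambda$, and outputs the last tensor factor, which is $\mathbb C^n$.

**Lemma 8.** *Let $\tau$ be a state supported on the range of $\Pi(\bar x)$. When the decoder does not fail on $\tau$, its output is exactly $\bar x$. Its failure probability is at most*
$$\binom{d+k-1}{k}\,\mathbb E_v\operatorname{tr}(\tau\,\Pi(v)),$$
*where $v$ is a uniform complex unit vector orthogonal to $\bar x$.*

*Proof.* Consider the circle subgroup of $U(n)$ that multiplies a unit vector $v$ by a phase and fixes $v^\perp$. The operator $\Pi(v)$ is the projection onto weight $k$ for this subgroup. It therefore acts only on the first factor of each $V_\lambda\otimes W_\lambda$, and it is intertwined by $J_\lambda$.

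Consequently the state after $J_\lambda$ is still supported on the range of $N(\bar x)^{\otimes k}$. If $\lambda'_k=1$, its last factor lies in the range of $\bar x\bar x^*$, which proves exactness. The outcome $\lambda'_k=0$ cannot occur, because $N(\bar x)$ vanishes in degree zero. So the decoder fails precisely when $\lambda_1=\lambda_2=k$.

Fix such a $\lambda$. By Fact 2, the range of $\Pi(\bar x)$ in $V_\lambda$ is the irreducible representation $V_{(\lambda_2,\dots,\lambda_n)}$ of the unitary group of $\bar x^\perp$. For $v\perp\bar x$, Fact 2 also shows that $\Pi(v)$ has rank $\dim V_{(\lambda_3,\dots,\lambda_n)}$ on this space. By Schur's lemma and Fact 3, $\mathbb E_v\Pi(v)$ acts there as the scalar
$$\frac{\dim V_{(\lambda_3,\dots,\lambda_n)}}{\dim V_{(\lambda_2,\dots,\lambda_n)}}=\prod_{j=3}^n\frac{j-2}{k-\lambda_j+j-2}\ge\binom{d+k-1}{k}^{-1}.$$
The operator $\mathbb E_v\Pi(v)$ is positive semidefinite and block diagonal in $\lambda$. Summing over the failing values of $\lambda$ proves the bound. ∎

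#### The Failure Probability

**Lemma 9.** *Let $1\le k\le d$, and let $u$ be formed from a random example. For every $v\in\mathbb C^n$ orthogonal to $\bar x$,*
$$\mathbb E\,\|(I-uu^T)v\|^{2k}\le e^{-k/(8d)}\|v\|^{2k}.$$

*Proof.* Take $\|v\|=1$, so that the left side is $\mathbb E(1-|\langle u,v\rangle|^2)^k$. Splitting $v$ into real and imaginary parts writes $|\langle u,v\rangle|^2$ as a convex combination of the same quantity for real unit vectors orthogonal to $\bar x$. By convexity, we may assume that $v=(v',v_0)$ is real.

Orthogonality gives $\langle v',x\rangle=-v_0$, so $\|v'-v_0x\|^2=\|v'\|^2+3v_0^2\ge1$. Also $\|(a,-b)\|^2\le2\|a\|^2$. Hence
$$\langle u,v\rangle^2\ge\frac{\langle a,v'-v_0x\rangle^2}{2\|a\|^2}\ge\frac\xi2,$$
where $\xi$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution. Since $k\le d$,
$$\mathbb E(1-\xi)^k=\prod_{j=0}^{k-1}\frac{d-1+2j}{d+2j}\le e^{-k/(3d)}\le1-\frac k{4d}.$$
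By convexity again, $\mathbb E(1-\xi/2)^k\le\frac12+\frac12\mathbb E(1-\xi)^k\le1-\frac k{8d}$. ∎

*Proof of Theorem 2.* Exactness follows from Lemmas 7 and 8. They also bound the failure probability by
$$\binom{d+k-1}{k}\,\mathbb E_v\,\mathbb E\,\|P_1\cdots P_mv\|^{2k}.$$
The projections $P_i$ are independent and preserve $\bar x^\perp$. Applying Lemma 9 to $P_m,\dots,P_1$ in turn bounds the inner expectation by $e^{-km/(8d)}$. Finally, $\binom{d+k-1}{k}\le(2ed/k)^k$. ∎

*Proof of Corollary 3.* For the upper bound, apply Theorem 2 with $k=L$ and $m=\lceil8d\ln(4ed/L)\rceil$, and output an arbitrary state on failure. The infidelity is at most the failure probability, which is at most $2^{-L}$.

Now suppose each label is perturbed by at most $\eta=2^{-d/5}$. This moves $u$ by at most $2\eta/\|a\|$, and $\mathbb E\|a\|^{-1}\le1$. Since $\|c(u)-c(u')\|=\|u-u'\|$, the Kraus operators are Lipschitz in $u$ with an absolute constant. Summing over steps and registers, the output changes by $O(km\eta)$ in expected trace distance.

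Take $k=\lfloor d/5\rfloor$ and $m=\lceil8d\ln(4ed/k)\rceil=O(d)$. The memory is at most $d^2/4$ qubits. The infidelity is at most $2^{-k}+O(d^22^{-d/5})$, which is below $2^{-d/6}$ for large $d$.

For the lower bounds, consider a learner with classical memory and infidelity $\epsilon$. Its final memory state $s$ determines the density matrix $\tau_s$ that it prepares. Draw a real unit eigenvector $z$ of $\operatorname{Re}\tau_s$ with probability equal to its eigenvalue, and give it a random sign. Since $\bar x$ is real,
$$\mathbb E\big[1-\langle z,\bar x\rangle^2\big]\le\epsilon.$$
With probability at least $1/4$, we have both $1-\langle z,\bar x\rangle^2\le2\epsilon$ and $\langle z,\bar x\rangle\ge0$. On this event $\|z-\bar x\|^2\le4\epsilon$, so the first $d$ coordinates of $\sqrt2\,z$ estimate $x$ to error $\sqrt{8\epsilon}$.

Theorem 1, which also applies under independent label noise, now gives $m=\Omega(d\log\frac1\epsilon)$. Take $\epsilon=2^{-L}$ and $\epsilon=2^{-d/6}$. ∎
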